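# Posterior Stability for Causal Inference from a Single Taylor Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized posteriors quantify uncertainty about causal effects through a loss that depends on estimated nuisances. Javurek, Frauen, Wang, and Feuerriegel (2026) proved that, for a cross-fitted Neyman-orthogonal loss with nuisance error $r_n$, this feasible posterior is within $O_{\mathbb P}(\sqrt n\,r_n^2)+o_{\mathbb P}(1)$ of the oracle posterior in total variation. Their proof builds a Gaussian approximation at the feasible minimizer and then moves it to the oracle minimizer. In this paper, we give a shorter proof by expanding the feasible loss *directly at the oracle minimizer*. One elementary lemma bounds the distance from a generalized posterior to a Gaussian with any consistent center by the score at that center. The stability bound and the feasible Bernstein–von Mises theorem are two instances of this lemma. We recover every conclusion of the original theorem from a subset of its assumptions. The only limit theorem we use is the uniform law of large numbers for i.i.d. data.

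## 1 Introduction

Decisions based on a treatment effect depend on how uncertain its estimate is. Javurek et al. [1] quantify this uncertainty by placing a prior on the causal estimand and updating it with a loss. The loss involves nuisances, such as the propensity score, which have to be learned from the data.

The main theorem of [1] shows that learning the nuisances barely changes the posterior when the loss is Neyman orthogonal. Its proof has seven steps. Five of them establish a Bernstein–von Mises (BvM) approximation at the feasible minimizer, a point that does not occur in the stability bound.

In this paper, we give a ***short, self-contained proof of that theorem***. For a posterior $q_n\propto\pi e^{-nF_n}$ with limiting curvature $V$, and for any consistent center $c_n$, we show that

$$
\mathrm{TV}\big(q_n,\ \mathcal N(c_n,(nV)^{-1})\big)\le C\sqrt n\,\|\nabla F_n(c_n)\|+o_{\mathbb P}(1). \tag{1}
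$$

Leaving the center free has two benefits.

• **One argument for both conclusions.** Let $F_n$ be the feasible loss. At the oracle minimizer, its gradient is the quantity that orthogonality controls, and (1) gives stability. At the feasible minimizer, its gradient is zero, and (1) is the feasible BvM theorem.

• **Fewer tools.** The proof needs no uniform law for the cross-fitted folds, argmin theorem, posterior tightness, lower bound on a normalizing constant, or Pinsker inequality.

This paper makes three **contributions**. **(1)** We prove inequality (1) from Taylor's formula. **(2)** We deduce the theorem of [1] at full strength, without third derivatives or their condition of continuity in the nuisance. **(3)** As a by-product, we remove the $o_{\mathbb P}(1)$ term when $r_n\ge n^{-1/2}$ and the oracle loss is also well separated.

## 2 Related Work

**Generalized Bayes with orthogonal losses:** Loss-based updating was formalized by Bissiri et al. [2]. Orthogonality and cross-fitting are the standard tools for estimation with learned nuisances [3, 4]. The closest work is [1], which combines the two, and the theorem proved here is theirs. Our bound on the cross-fitted score is the usual second-moment calculation from [3], and it also appears in Step 6 of their proof.

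**BvM theorems and Laplace approximations:** Miller [5] gives a concise BvM proof for generalized posteriors, using an expansion without a linear term and generalized dominated convergence. Helin and Kretschmann [6], building on [7], compare unnormalized densities on a ball around the mode and on its complement. We borrow both this split and their inequality [6, Proposition 3.6], which we reprove as Eq. (2). *These results center the Gaussian at a stationary point, so they leave the passage to the oracle center as a separate task.*

Other centers have also been studied. Keeping the linear term is familiar from Le Cam's local asymptotic normality, where any efficient estimator can serve as the center [8, Section 10.2]. Fischer et al. [9] use Stein's method to center at the mode or the maximum likelihood estimator in exponential families. Spokoiny [10, Section 2.3] handles an inexact center by comparing two Gaussians.

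**Perturbed posteriors:** Applying the mean value theorem to the exponential is a standard device for perturbed likelihoods [11]. Ogden [12, Theorem 4] shows that small errors in the score and the observed information make approximate and exact posteriors merge in total variation. *That result gives no rate, and it requires a smooth log-prior and uniform control of the score error on a fixed ball.*

**Research gap:** The analytic ingredients above are classical. To our knowledge, they have not been used to obtain both conclusions of [1] from a single estimate.

## 3 Problem Setup

**Notation:** We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the $L^1$ norm. Losses are differentiated in $\theta$. "With high probability" (w.h.p.) means with probability tending to one.

**Setting:** The observations $O_1,\dots,O_n$ are i.i.d. The real-valued loss $\ell(O;\theta,\eta)$ depends on an estimand $\theta$ in an open set $\Theta\subset\mathbb R^d$ and on a nuisance $\eta$ with true value $\eta_0$. The population risk $L(\theta)=\mathbb E\,\ell(O;\theta,\eta_0)$ has the unique minimizer $\theta^\star$, and $V_0=\nabla^2L(\theta^\star)$. We fix an open ball $B_0=B(\theta^\star,\delta_0)$ with $\overline B_0\subset\Theta$.

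**Nuisances:** The indices are split into a fixed number $K$ of folds $I_1,\dots,I_K$. The estimate $\hat\eta^{(-k)}$ is computed from the observations outside $I_k$ and any independent algorithmic randomness. These generate a $\sigma$-field $\mathcal T_k$. The oracle and feasible risks are

$$
\mathcal L_{\rm or}(\theta)=\frac1n\sum_{i=1}^n\ell(O_i;\theta,\eta_0),\qquad
\mathcal L_{\rm fe}(\theta)=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\ell(O_i;\theta,\hat\eta^{(-k)}).
$$

As in [1], $\hat\theta_{\rm or}$ and $\hat\theta_{\rm fe}$ denote their minimizers over $\Theta$.

**Posteriors:** For a proper prior density $\pi$ and a fixed $\omega>0$, put

$$
q_{n,\rm or}\propto\pi\,e^{-\omega n\mathcal L_{\rm or}},\qquad q_{n,\rm fe}\propto\pi\,e^{-\omega n\mathcal L_{\rm fe}},\qquad G_n(c)=\mathcal N\big(c,(n\omega V_0)^{-1}\big).
$$

■ **Example 1 (back-door ATE).** Let $O=(X,A,Y)$, and let $\eta=(e,m_0,m_1)$ collect the propensity score and the outcome regressions. An orthogonal loss for the average treatment effect is $\ell=\frac12(\hat Y-\theta)^2$, with pseudo-outcome

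$$
\hat Y=m_1(X)-m_0(X)+\Big(\frac{A}{e(X)}-\frac{1-A}{1-e(X)}\Big)\big(Y-m_A(X)\big).
$$

## 4 Why the existing proof is longer

Three choices account for most of the proof in [1, Appendix A.1].

**(1) Analyzing the feasible risk fold by fold (Steps 1–2).** This requires conditional uniform laws, continuity in the nuisance, and the argmin theorem. However, the assumptions already tie the feasible Hessian to the oracle Hessian, which is an ordinary i.i.d. average.

**(2) Normalizing before comparing (Steps 3–5).** The quadratic approximation is made on compact sets of the local parameter. Extending it requires tightness, which in turn requires a lower bound on the normalizer. A pointwise bound on the unnormalized densities can instead be integrated directly.

**(3) Passing through a second Gaussian (Steps 6–7).** The approximation is centered at $\hat\theta_{\rm fe}$. The score error is therefore converted into a distance between minimizers, then into a Kullback–Leibler divergence, and finally into total variation. In an expansion at $\hat\theta_{\rm or}$, the score error is simply the linear term.

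Citing a general BvM theorem such as [5] would move part of this work into the reference, and its hypotheses would still have to be checked. It would leave (3) unchanged.

## 5 Method (Expansion at a free center)

We prove inequality (1) in §5.1 and state its consequences in §5.2.

### 5.1 Gaussian approximation at any consistent center

For nonnegative functions $u,v$ with finite positive integrals $Z_u,Z_v$, the triangle inequality gives

$$
\mathrm{TV}\Big(\frac u{Z_u},\frac v{Z_v}\Big)\le\frac{|Z_v-Z_u|+\|u-v\|_1}{2Z_v}\le\frac{\|u-v\|_1}{Z_v}. \tag{2}
$$

**Lemma 1 (Score bound).** *Let the probability density $\pi$ be continuous and positive at $\theta^\star$. Let $F_n:\Theta\to\mathbb R$ be random measurable functions such that, for constants $\lambda,\kappa>0$:*

- **(L1)** *$F_n$ is w.h.p. $C^2$ on $B_0$, and $\sup_{B_0}\|\nabla^2F_n-H\|=o_{\mathbb P}(1)$ for a nonrandom continuous matrix function $H\succeq2\lambda I$.*
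- **(L2)** *W.h.p., $F_n\ge F_n(\theta^\star)+\kappa$ on $\Theta\setminus B_0$.*

*Put $q_n\propto\pi e^{-nF_n}$ and $V=H(\theta^\star)$. Then (1) holds for any random points $c_n\to\theta^\star$ in probability, with $C$ depending only on $d$, $\lambda$, and $V$.*

*Proof.* Let $\rho_n=\|c_n-\theta^\star\|+n^{-1/4}$. We work on the event that $\rho_n<\delta_0$, that $F_n$ is $C^2$ with $\nabla^2F_n\succeq\lambda I$ on $B_0$, and that the inequality in (L2) holds. This event has probability tending to one. On it, $F_n$ is bounded below, so $q_n$ is well defined. Put $s=\sqrt n\,\nabla F_n(c_n)$. By taking $C\ge1$, we may assume $\|s\|\le1$.

In the coordinates $\theta=c_n+h/\sqrt n$, the two distributions in (1) have unnormalized densities $u=we^{-a}$ (zero if $\theta\notin\Theta$) and $v=e^{-b}$, where

$$
w=\frac{\pi(\theta)}{\pi(\theta^\star)},\qquad a=n\{F_n(\theta)-F_n(c_n)\},\qquad b=\tfrac12h^\top Vh.
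$$

Let $g(t)=\frac\lambda2t^2-t$, so that $b\ge g(\|h\|)$. For $\theta\in B_0$, Taylor's formula gives a point $\xi$ between $c_n$ and $\theta$ with

$$
a=s^\top h+\tfrac12h^\top\nabla^2F_n(\xi)\,h\ \ge\ g(\|h\|). \tag{3}
$$

**Near region ($\|h\|\le n^{1/4}$).** Here $\theta$ and $\xi$ lie within $\rho_n$ of $\theta^\star$. By (L1) and continuity,

$$
\varepsilon_n:=\sup_{\|x-\theta^\star\|\le\rho_n}\Big\{\Big|\frac{\pi(x)}{\pi(\theta^\star)}-1\Big|+\|\nabla^2F_n(x)-V\|\Big\}=o_{\mathbb P}(1).
$$

Since $|e^{-a}-e^{-b}|\le|a-b|\,e^{-\min(a,b)}$, Eq. (3) yields

$$
|u-v|\le\big(|w-1|+|a-b|\big)e^{-g(\|h\|)}\le(\|s\|+\varepsilon_n)\,(1+\|h\|^2)\,e^{-g(\|h\|)}. \tag{4}
$$

The integral of the right side over $\mathbb R^d$ is a constant times $\|s\|+\varepsilon_n$.

**Far region ($\|h\|>n^{1/4}$).** Here $a\ge g(n^{1/4})$ once $n$ exceeds a nonrandom threshold. For $\theta\in B_0$, this follows from (3). For $\theta\notin B_0$, condition (L2) and Eq. (3) at $\theta^\star$ give the larger bound $a\ge n\kappa+\min g$. As $\pi$ integrates to one,

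$$
\int_{\|h\|>n^{1/4}}u\,dh\le\frac{n^{d/2}}{\pi(\theta^\star)}\,e^{-g(n^{1/4})}\longrightarrow0. \tag{5}
$$

The integral of the fixed Gaussian function $v$ over this region also tends to zero.

Thus $\|u-v\|_1$ is at most a constant times $\|s\|$, plus $o_{\mathbb P}(1)$. Since $Z_v$ is constant, (2) gives (1). ∎

### 5.2 Theoretical results

**Theorem 1 (Posterior stability [1], informal).** *Suppose that the loss is Neyman orthogonal, that the nuisances are cross-fitted with error $r_n\to0$, and that the regularity conditions of Appendix A hold. Then*

$$
\mathrm{TV}(q_{n,\rm fe},q_{n,\rm or})=O_{\mathbb P}(\sqrt n\,r_n^2)+o_{\mathbb P}(1). \tag{6}
$$

*This applies to (a) a finite-dimensional estimand and (b) fixed finite-dimensional projections of an infinite-dimensional estimand. If $r_n=o(n^{-1/4})$, the two posteriors share the oracle BvM limit.*

*Proof.* Parts (a) and (b) are Theorems 2 and 3 in Appendix A. ∎

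**Remark 1 (Non-orthogonal losses).** Orthogonality enters only through the bias of the score. If that bias is $O_{\mathbb P}(r_n)$, the proof of part (a) gives $O_{\mathbb P}(\sqrt n\,r_n)+o_{\mathbb P}(1)$, as anticipated in [1, Remark 1].

■ **Example 1 (continued).** Under a prior $\mathcal N(\mu_0,\sigma_0^2)$, both posteriors are normal with variance $\sigma_n^2=(\sigma_0^{-2}+\omega n)^{-1}$. Also, $\nabla\mathcal L_{\rm fe}(\hat\theta_{\rm or})=\hat\theta_{\rm or}-\hat\theta_{\rm fe}$. With $\Phi$ the standard normal distribution function,

$$
\mathrm{TV}(q_{n,\rm fe},q_{n,\rm or})=2\Phi\big(\tfrac12\,\omega n\sigma_n\,|\nabla\mathcal L_{\rm fe}(\hat\theta_{\rm or})|\big)-1.
$$

Since $\omega n\sigma_n\sim\sqrt{\omega n}$, the score term in (1) has the right order whenever it is small.

**Conclusion:** Posterior stability reduces to bounding one vector, the feasible score at the oracle minimizer. The estimate that gives this reduction also proves the feasible BvM theorem.

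## A Proofs

### A.1 Finite dimensional $\theta$

The assumptions keep their labels from [1].

**Theorem 2 (Posterior stability, finite-dimensional $\theta$).** *In the setting of Section 3, let $r_n\downarrow0$ be deterministic. Assume the following, for a neighborhood $\mathcal U$ of $\eta_0$ and constants $\lambda_0,c_{\rm sep}>0$.*

- **(A1) Oracle BvM.** $\mathrm{TV}(q_{n,\rm or},G_n(\hat\theta_{\rm or}))=o_{\mathbb P}(1)$.
- **(A3) Orthogonal score.** $\|\hat\theta_{\rm or}-\theta^\star\|=O_{\mathbb P}(n^{-1/2})$, and $\gamma_n:=\sup_{B_0}\|\nabla^2\mathcal L_{\rm fe}-\nabla^2\mathcal L_{\rm or}\|=O_{\mathbb P}(r_n)$. For each $k$ and a fresh observation $O$, the difference $\Delta_k(O)=\nabla\ell(O;\theta^\star,\hat\eta^{(-k)})-\nabla\ell(O;\theta^\star,\eta_0)$ satisfies
$$
\|\mathbb E[\Delta_k\mid\mathcal T_k]\|=O_{\mathbb P}(r_n^2),\qquad\mathbb E[\|\Delta_k\|^2\mid\mathcal T_k]=O_{\mathbb P}(r_n^2).
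$$
- **(C1) Prior.** $\pi$ is continuous and positive at $\theta^\star$.
- **(C2) Smoothness.** For $\eta\in\mathcal U$, the loss is $C^2$ in $\theta$ near $\overline B_0$. For $j=0,1,2$, $\sup_{\theta\in\overline B_0}\|\nabla^j\ell(O;\theta,\eta_0)\|$ is integrable.
- **(C3) Nuisances.** W.h.p., every $\hat\eta^{(-k)}$ lies in $\mathcal U$.
- **(C4) Curvature.** $\nabla^2L\succeq2\lambda_0I$ on $B_0$.
- **(C6) Separation.** W.h.p., $\mathcal L_{\rm fe}\ge\mathcal L_{\rm fe}(\theta^\star)+c_{\rm sep}/2$ on $\Theta\setminus B_0$.

*Then the stability bound (6) holds, and*

$$
\mathrm{TV}\big(q_{n,\rm fe},G_n(\hat\theta_{\rm fe})\big)=o_{\mathbb P}(1). \tag{7}
$$

*If $r_n=o(n^{-1/4})$, then $q_{n,\rm fe}$ is within $o_{\mathbb P}(1)$ of both $q_{n,\rm or}$ and $G_n(\hat\theta_{\rm or})$ in total variation.*

**Discussion of assumptions.** Every condition above is assumed in [1, Theorem 2], and the conclusions are the same. In particular, (7) holds however slowly $r_n$ tends to zero. We omit the following assumptions of [1]:

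- the third derivative in (C2), and the uniformity of the envelopes in $\eta$;
- the fold proportions and the nuisance norm bound in (C3);
- the population separation in (C4);
- continuity in the nuisance, (C5).

As in [1], Neyman orthogonality (A2) acts only through the bias bound in (A3), so it need not be listed separately.

We use the **uniform law of large numbers** in the following form [13, Lemma 2.4]. Let the $O_i$ be i.i.d., let $f(O,\theta)$ be measurable in $O$ and continuous in $\theta$ on a compact set, and let $\sup_\theta\|f(O,\theta)\|$ be integrable. Then $\mathbb Ef(O,\cdot)$ is continuous, and $\frac1n\sum_if(O_i,\cdot)$ converges to it uniformly in probability.

*Proof of Theorem 2.* Replacing $\ell$ by $\omega\ell$, we may take $\omega=1$.

**Step 1 (Lemma 1 applies to $\mathcal L_{\rm fe}$).** By (C2), we may differentiate under the expectation, so $\nabla^2L=\mathbb E\,\nabla^2\ell(O;\cdot,\eta_0)$ on $B_0$. The uniform law shows that this function is continuous and that

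$$
\sup_{B_0}\|\nabla^2\mathcal L_{\rm fe}-\nabla^2L\|\le\gamma_n+\sup_{B_0}\|\nabla^2\mathcal L_{\rm or}-\nabla^2L\|=o_{\mathbb P}(1).
$$

With (C2)–(C4), this gives (L1) for $H=\nabla^2L$ and $\lambda=\lambda_0$. Condition (L2) is (C6).

**Step 2 (The score at the oracle minimizer).** Put $S_k=\frac1n\sum_{i\in I_k}\Delta_k(O_i)$. Given $\mathcal T_k$, the summands are i.i.d., so

$$
\mathbb E[\|S_k\|^2\mid\mathcal T_k]\le\|\mathbb E[\Delta_k\mid\mathcal T_k]\|^2+\tfrac1n\mathbb E[\|\Delta_k\|^2\mid\mathcal T_k]=O_{\mathbb P}(r_n^4+r_n^2/n).
$$

The conditional Markov inequality gives $\|S_k\|=O_{\mathbb P}(r_n^2+r_n/\sqrt n)$. The map $\nabla\mathcal L_{\rm fe}-\nabla\mathcal L_{\rm or}$ is $\gamma_n$-Lipschitz on $B_0$ and equals $\sum_kS_k$ at $\theta^\star$. W.h.p., $\hat\theta_{\rm or}\in B_0$ and $\nabla\mathcal L_{\rm or}(\hat\theta_{\rm or})=0$. Hence

$$
\|\nabla\mathcal L_{\rm fe}(\hat\theta_{\rm or})\|\le\sum_k\|S_k\|+\gamma_n\|\hat\theta_{\rm or}-\theta^\star\|=O_{\mathbb P}(r_n^2+r_n/\sqrt n). \tag{8}
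$$

**Step 3 (Two choices of center).** Lemma 1 with $c_n=\hat\theta_{\rm or}$ and Eq. (8) give

$$
\mathrm{TV}\big(q_{n,\rm fe},G_n(\hat\theta_{\rm or})\big)=O_{\mathbb P}(\sqrt n\,r_n^2)+o_{\mathbb P}(1).
$$

Together with (A1), this proves (6) and the claims for $r_n=o(n^{-1/4})$.

For (7), condition (C6) places $\hat\theta_{\rm fe}$ in $B_0$ w.h.p., so $\nabla\mathcal L_{\rm fe}(\hat\theta_{\rm fe})=0$. This point is consistent, because $\nabla^2\mathcal L_{\rm fe}\succeq\lambda_0I$ on $B_0$ w.h.p., which gives $\lambda_0\|\hat\theta_{\rm fe}-\hat\theta_{\rm or}\|\le\|\nabla\mathcal L_{\rm fe}(\hat\theta_{\rm or})\|=o_{\mathbb P}(1)$. Lemma 1 with $c_n=\hat\theta_{\rm fe}$ is then (7). ∎

### A.2 Finite dimensional projections

In [1, Theorem 3], both Gaussian approximations and the distance between their centers are hypotheses. The result is therefore a triangle inequality, as it is there. We include it for completeness.

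**Theorem 3 (Posterior stability, projections).** *Let $\Theta$ be a separable Hilbert space and $T:\Theta\to\mathbb R^m$ a bounded linear map. Define the posteriors as in Section 3 with respect to a prior measure, and let $q^T_{n,\rm or}$ and $q^T_{n,\rm fe}$ be their images under $T$. Assume:*

- **(B1)** For a fixed positive definite $\Sigma$ and each $j\in\{\mathrm{or},\mathrm{fe}\}$, $\mathrm{TV}\big(q^T_{n,j},\mathcal N(T\hat\theta_j,\Sigma/n)\big)=o_{\mathbb P}(1)$.
- **(B3)** $\|T\hat\theta_{\rm fe}-T\hat\theta_{\rm or}\|=O_{\mathbb P}(r_n^2)$.

*Then $\mathrm{TV}(q^T_{n,\rm fe},q^T_{n,\rm or})=O_{\mathbb P}(\sqrt n\,r_n^2)+o_{\mathbb P}(1)$. If $r_n=o(n^{-1/4})$, then $q^T_{n,\rm fe}$ has the oracle BvM limit in (B1).*

The statement in [1] is the case $\Sigma=(\omega TV_0T^\top)^{-1}$. Its orthogonality and cross-fitting assumptions act only through (B3).

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$. Integrating $\nabla\varphi$ along a segment gives $\|\varphi(\cdot-x)-\varphi\|_1\le\|x\|\int\|\nabla\varphi\|$. Taking $x=\sqrt n\,(T\hat\theta_{\rm fe}-T\hat\theta_{\rm or})$ shows that the two Gaussians in (B1) are $O_{\mathbb P}(\sqrt n\,r_n^2)$ apart. Both claims follow from the triangle inequality. ∎

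## B Additional Details

The following refinement is not needed for Theorem 1.

**Corollary 1 (No remainder term).** *In Theorem 2, replace (A1) by the assumption that (C6) also holds for $\mathcal L_{\rm or}$. If $r_n\ge n^{-1/2}$, then $\mathrm{TV}(q_{n,\rm fe},q_{n,\rm or})=O_{\mathbb P}(\sqrt n\,r_n^2)$.*

*Proof.* Take $\omega=1$. Steps 1 and 2 did not use (A1), and both risks now satisfy (L1) and (L2). Run the proof of Lemma 1 for each of them with $c_n=\hat\theta_{\rm or}$. Write $s,a,u$ for the feasible quantities and $a_0,u_0$ for the oracle ones. The oracle score vanishes, so $\|u_0-v\|_1=o_{\mathbb P}(1)$ and $Z_{u_0}\to Z_v>0$ in probability.

Suppose $\|s\|\le1$. In the near region, Taylor's formula for $\mathcal L_{\rm fe}-\mathcal L_{\rm or}$ gives $|a-a_0|\le\|s\|\|h\|+\frac12\gamma_n\|h\|^2$. As in (4),

$$
|u-u_0|\le(1+\varepsilon_n)(\|s\|+\gamma_n)(1+\|h\|^2)e^{-g(\|h\|)}.
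$$

In the far region, (5) shows that $u$ and $u_0$ both have mass $o(n^{-1/2})$. By (2), the distance between the posteriors is at most $O_{\mathbb P}(1)\,(\|s\|+\gamma_n+n^{-1/2})$. This bound is trivial when $\|s\|>1$. It remains to use (8), (A3), and $n^{-1/2}\le r_n\le\sqrt n\,r_n^2$. ∎

## C Limitations

As in [1], the dimension $d$, the number of folds $K$, and the calibration parameter $\omega$ are fixed, and the loss is smooth near $\theta^\star$. The projection result remains conditional on (B1) and (B3), which we do not verify for any particular function-valued estimand.
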